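# A Topological Threshold for Generalization in Noisy Decentralized Minibatch Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Minibatch Stochastic Gradient Descent (DM-SGD) trains a model on $m$ workers, each of which holds $n$ examples and talks only to its neighbors. Stability analyses disagree on whether the graph affects generalization, and their nonconvex bounds grow exponentially under a constant step size. We study DM-SGD with Gaussian noise added to every local step, that is, decentralized Langevin dynamics. We assume i.i.d. data, symmetric mixing, a step size $\eta\le1/\beta$, and $\beta$-smooth losses whose values and gradients differ by bounded amounts between examples. The noise must exceed the effect of one example on one step by a polylogarithmic factor.

On every graph, the generalization error of the averaged model, relative to the range of the loss, is at most of the order of the centralized Langevin rate plus the fraction of *exposed* workers. Exposure is decided by the return probability of the gossip walk at a time of order $1/(\eta\beta)$. For long enough runs and a large enough range, high-dimensional losses attain both terms, up to logarithmic factors in the rate and in the time and level that define exposure. On rings and planar tori, the worst-case error therefore follows the centralized rate up to a critical time, and becomes a constant fraction of the range a polylogarithmic factor later. We also prove a convex counterpart for bounded tests of all the local models.

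## Introduction

Decentralized Stochastic Gradient Descent (D-SGD) replaces a parameter server with averaging between neighbors (Lian et al. 2017). The influence of the graph on its training error has been studied in detail. Its influence on the gap between training and test error is much less clear.

Sun, Li, and Wang (2021) and Zhu et al. (2022) obtained generalization bounds that deteriorate on sparse graphs. Le Bars et al. (2024) obtained bounds that do not involve the graph, and Wang and Chen (2024) extended this approach to minibatches. A comparison of upper bounds cannot show whether the graph matters. Moreover, the nonconvex bounds of Wang and Chen contain the factor $(1+\eta\beta)^T$, so they say little about long runs.

In centralized learning, Gaussian noise removes this factor. Stochastic Gradient Langevin Dynamics (SGLD) on $N$ examples at a fixed temperature has generalization error $O(\sqrt{\eta T}/N)$ without convexity (Mou et al. 2018). This gives a benchmark against which the cost of decentralization can be measured.

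**Questions**

*On which graphs, and for how many steps, does noisy DM-SGD generalize as well as centralized SGLD on all $mn$ examples? What happens after that?*

### Contributions

Let $W$ be the mixing matrix, $\sigma$ the local noise level, and $L$ a bound on gradient differences between examples. Put

$$\kappa=\frac{\eta L}{n\sigma},\qquad \varepsilon_c=\kappa\sqrt{T/m},\qquad \tau=\lceil1/(\eta\beta)\rceil.\tag{1}$$

Here $\varepsilon_c$ is the centralized rate. All results concern i.i.d. data and require Assumptions 1–3 below.

- **Nonconvex upper bound.** For a test loss of range $M$, the averaged model has generalization error
$$O\Big(M\varepsilon_c+\frac Mm\,\#\big\{k:\kappa^2T\,(W^{2\tau})_{kk}>c_0\big\}\Big),\tag{2}$$
where $c_0$ is an absolute constant. The graph costs nothing until some worker crosses the threshold, and there is no exponential factor.
- **Lower bound on every graph.** When $T$ and $M$ are large enough, both terms of (2) are attained, up to logarithmic factors in $\varepsilon_c$, $\tau$ and $c_0$. The construction uses a common initialization and evaluates the averaged model with the training loss itself.
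- **Convex counterpart.** For bounded tests of all the local models, a two-sided law of the same form holds with $T(W^{2\tau})_{kk}$ replaced by $\sum_{h<T}(W^{2h})_{kk}$.

## Related Work

We review two lines of work and identify the techniques that we borrow.

### Decentralized and Distributed Learning

Gürbüzbalaban et al. (2021) analyzed decentralized SGLD as a sampler. Vogels, Hendrikx, and Jaggi (2022) and Takezawa, Koloskova, and Stich (2026) showed that optimization depends on the whole spectrum of $W$. Our quantity $1/(W^{2\tau})_{kk}$ resembles the effective number of neighbors of Vogels et al.

Noisy decentralized methods have also been studied for privacy (Cyffers and Bellet 2022; Cyffers et al. 2022; Koskela and Kulkarni 2025). Privacy concerns a change at one specified worker. Generalization averages over the worker that holds the example, and this average produces the threshold in (2).

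### Stability and Generalization

Richards and Rebeschini (2020), Le Bars et al. (2024), and Wang and Chen (2024) propagate the stability estimates of Hardt, Recht, and Singer (2016) entrywise through $W$. We use the same estimate. Wang et al. (2026) give high-probability bounds for D-SGD.

For SGLD, the closest results are those of Mou et al. (2018) and Li, Luo, and Qiao (2020). Applied to the stacked state of a network, their step-by-step comparison uses only the noise of the worker holding the changed example. It therefore loses a factor $\sqrt m$ (Table 1).

| Reference | Setting | Order of bound |
|---|---|---|
| Le Bars et al. (2024) | No noise, $\eta_t\propto1/t$ | $T^a/(m^{1-a}n)$, $0<a<1$ |
| Wang and Chen (2024) | No noise, constant $\eta$ | $(1+\eta\beta)^T/(mn)$ |
| Mou et al. (2018) | Noise, centralized | $\varepsilon_c$ |
| Same argument, stacked state | Noise, any graph | $\sqrt m\,\varepsilon_c$ |
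| Theorem 2 | Noise, any graph | $\varepsilon_c+{}$exposed fraction |

Table 1: Nonconvex generalization bounds, each under its own assumptions.

Absorbing a perturbation into later noise comes from coupling by change of measure (Arnaudon, Thalmaier, and Wang 2006) and privacy amplification by iteration (Feldman et al. 2018). Averaging likelihood ratios over an unknown location is the second-moment method of signal detection (Addario-Berry et al. 2010), and is related to amplification by shuffling (Erlingsson et al. 2019). Storing information in the iterates follows Abbe et al. (2021) and Livni (2024).

## Preliminaries

This section fixes the learning problem, the algorithm and the relevant graph quantities.

### Distributed Learning

Worker $j\in[m]$ holds examples $Z_{j1},\dots,Z_{jn}$, where $n\ge2$. All examples are independent with law $\mathcal D$, and together they form $S$. The mixing matrix $W$ is symmetric, nonnegative and stochastic. Its graph need not be connected.

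Let $V$ be the tuple of final local models. A *test loss of range $M$* is a measurable function with $|\phi(V;z)-\phi(V;z')|\le M$ for all $V,z,z'$. With $Z'\sim\mathcal D$ independent, its generalization error is

$$\operatorname{gen}(\phi)=\mathbb E\Big[\phi(V;Z')-\frac1{mn}\sum_{k,i}\phi(V;Z_{ki})\Big].$$

When $\phi$ is the training loss $\ell$ evaluated at the averaged model, we write $\operatorname{gen}(\ell)$. This is the usual expected gap between population and empirical risk.

### Noisy Decentralized Minibatch SGD

Start from $\mathbf w_j^1=0$. For $t=1,\dots,T$, worker $j$ draws $b\le n$ local indices uniformly, either with replacement (WR) or without replacement (WOR). It then computes

$$\mathbf w_j^{t+\frac12}=\mathbf w_j^t-\frac\eta b\sum_{r=1}^b\nabla\ell(\mathbf w_j^t;Z_{j,i_r})+\sigma\xi_j^t,\qquad \mathbf w_j^{t+1}=\sum_lW_{jl}\mathbf w_l^{t+\frac12}.$$

The batches and the standard Gaussian vectors $\xi_j^t$ are independent across workers and steps. We set $V=(\mathbf w_j^{T+1})_j$ and $\bar{\mathbf w}=\frac1m\sum_j\mathbf w_j^{T+1}$.

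**Remark 1.** If every entry of $W$ is $1/m$ and $\sigma^2=2m\eta\vartheta$, this is centralized SGLD at temperature $\vartheta$. Then $\varepsilon_c=\frac L{mn}\sqrt{\eta T/(2\vartheta)}$, which is the rate of Mou et al. (2018).

### Exposure

Let $q_k(h)=(W^{2h})_{kk}=\|W^he_k\|^2$. This number lies in $[1/m,1]$ and is nonincreasing in $h$. Its reciprocal measures how many workers share an update of worker $k$ after $h$ rounds.

**Definition 1.** *(Exposed fractions)*

$$\mathcal F(h,x)=\frac1m\#\{k:\kappa^2Tq_k(h)>x\},\qquad \mathcal F_{\rm cvx}(x)=\frac1m\#\Big\{k:\kappa^2\sum_{h=0}^{T-1}q_k(h)>x\Big\}.$$

## Main Results

We use the notation (1), together with

$$\gamma=\eta\beta,\qquad P=\max\{3,m,n,T,1/\kappa,\eta M/\sigma^2\},\qquad\Lambda=\log P,\qquad c_0=1/13000.$$

The letters $c,C$ denote positive absolute constants.

**Assumption 1.** Each $\ell(\cdot;z)$ has a $\beta$-Lipschitz gradient, and $0<\eta\beta\le1$.

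**Assumption 2.** $\|\nabla\ell(\mathbf w;z)-\nabla\ell(\mathbf w;z')\|\le L$ for all $\mathbf w,z,z'$.

**Assumption 3.** $\sigma\ge C_0\Lambda^{3/2}\eta L/b$, where $C_0$ is a sufficiently large absolute constant.

**Remark 2.** Assumption 2 holds for an $L/2$-Lipschitz loss plus any differentiable data-independent regularizer. The batch size enters our results only through Assumption 3. Every statement covers both WR and WOR sampling.

### Convex Case

The proof of the first theorem is in *Supplementary Materials B and C*.

**Theorem 1.** *(Generalization bounds) Let Assumptions 1–3 hold and let each $\ell(\cdot;z)$ be convex. Every test loss of range $M$ satisfies*

$$|\operatorname{gen}(\phi)|\le M\big(24\,\varepsilon_c+2\mathcal F_{\rm cvx}(c_0)\big).$$

*Conversely, for every $W$ and all parameters allowed by these assumptions, there are a distribution, a linear training loss satisfying Assumption 2, and a test loss of range $M$ with*

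$$\operatorname{gen}(\phi)\ge M\max\big\{c\min\{1,\varepsilon_c\},\ \tfrac12\mathcal F_{\rm cvx}(C\Lambda)\big\}.$$

**Remark 3.** The test may be the 0–1 error of one local model or of an ensemble. The lower bound uses all the local models. It is therefore compatible with the known graph-independent bounds for a convex Lipschitz training loss.

### Nonconvex Case

The next two theorems are our main results. They are proved in *Supplementary Materials B and D*.

**Theorem 2.** *(Upper bound) Let Assumptions 1–3 hold. Every test loss of range $M$ that depends on $V$ only through $\bar{\mathbf w}$ satisfies*

$$|\operatorname{gen}(\phi)|\le M\big(163\,\varepsilon_c+2\mathcal F(\tau,c_0)\big).$$

*In particular, this bounds $|\operatorname{gen}(\ell)|$ when $\ell$ has range $M$.*

**Remark 4.** A perturbation can spread for $\tau$ rounds before negative curvature enlarges it by more than a constant factor. We then absorb it into the noise of the workers it has reached. Treating each worker separately, as a stability argument does, would give the rate $\kappa\sqrt{Tq_k(\tau)}$. The smaller rate $\kappa\sqrt{T/m}$ comes from cancellation between the likelihood ratios of different workers. This step needs their data to have the same distribution.

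**Theorem 3.** *(Lower bound) Let $W$ be any mixing matrix. Suppose that $0<\eta\beta\le1$, Assumption 3 holds, and*

$$T\ge C\Lambda\tau,\qquad M\ge C\big(L^2/\beta+L\sigma\sqrt{\Lambda\tau}\big).\tag{3}$$

*Then there are a distribution and a bounded nonnegative loss $\ell$ of range $M$, satisfying Assumptions 1 and 2, such that*

$$\operatorname{gen}(\ell)\ge M\max\Big\{c\min\{1,\varepsilon_c/\sqrt\Lambda\},\ \tfrac12\mathcal F\big(\lceil C\Lambda\tau\rceil,C\Lambda^2\big)\Big\}.$$

**Remark 5.** The difficulty is that gossip erases local evidence and workers have no identities. Our loss repeatedly amplifies the local evidence and records it anonymously in the average. Amplified noise serves as a fingerprint that links successive records of nearly the same location.

The construction has exponentially large dimension and depends on $T$. Its data-independent part has large gradients, so we do not claim the lower bound for the smaller class of $L$-Lipschitz losses.

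### Application to Common Topologies

Let $\lambda$ be the second largest modulus of an eigenvalue of $W$. The following is proved in *Supplementary Material E*.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\ell$ have range $M$.*

1. *On every graph, $|\operatorname{gen}(\ell)|\le CM(\varepsilon_c+\varepsilon_c^2\operatorname{tr}W^{2\tau})$.*
2. *If $\eta\beta\log m\le2(1-\lambda)$, then $|\operatorname{gen}(\ell)|\le CM\varepsilon_c$.*
3. *Consider the ring ($p=1$) or square torus ($p=2$), with equal weights on each worker and its neighbors. Put $m_\tau=\min\{m,\tau^{p/2}\}$ and $T_*=m_\tau/\kappa^2$.*
   - *If $T\le cT_*$, then $|\operatorname{gen}(\ell)|\le163M\varepsilon_c\le CM\sqrt{m_\tau/m}$.*
   - *If $T\ge C\Lambda^{2+p/2}T_*$ and (3) holds, some admissible loss and distribution have $\operatorname{gen}(\ell)\ge M/2$.*

**Remark 6.** When $m_\tau\Lambda^{2+p/2}\ll m$, the sparse network can overfit at a time when every admissible loss still generalizes on the complete graph. A small spectral gap alone does not cause this. For two disconnected complete graphs of equal size, $q_k(\tau)=2/m$, and Theorem 2 gives the centralized rate.

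## Conclusion

For noisy DM-SGD under Assumptions 1–3, the worst-case generalization error is described by the centralized rate and the fraction of exposed workers. The graph is irrelevant below the exposure threshold and can cause complete overfitting above it.

Two limitations remain. Our results do not cover $\sigma=0$. Also, Theorems 2 and 3 evaluate $q_k$ at times that differ by a logarithmic factor. This costs only logarithms on rings and tori, but it can cost more on expanders with large step sizes.

## Supplementary Material

### A. Two Coupling Lemmas

Put $\sigma_0=\sigma/\sqrt2$ and $\rho=2e\eta L/n$, so that $\rho/\sigma_0=\sqrt8\,e\kappa$. Split each noise vector as $\sigma_0\zeta+\sigma_0\xi$, with $\zeta,\xi$ independent standard Gaussians. Let $\omega$ consist of a batch, viewed as a multiset, and $\zeta$. Define

$$F_j(\mathbf w,\omega)=\mathbf w-\frac\eta b\sum_r\nabla\ell(\mathbf w;Z_{j,i_r})+\sigma_0\zeta.$$

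Fix $S$ and $z$. Let $S^k$ be $S$ with $Z_{k1}$ replaced by $z$, and let $F_k'$ be the corresponding map. The first lemma reduces the effect of this change to its full-batch size.

**Lemma 1.** *For each $\mathbf w$ there is a coupling of two copies $\omega,\omega'$, measurable in $\mathbf w$, with*

$$\mathbb P\big(\|F_k'(\mathbf w,\omega')-F_k(\mathbf w,\omega)\|>\rho\big)\le P^{-3}.$$

*Proof.* For WOR with $b=n$, take $\omega'=\omega$. Otherwise, draw an ordered batch from $\{2,\dots,n\}$ by the same sampling scheme, and overwrite its first $N$ entries with the index $1$. Here $N$ is independent, with law $\mathrm{Bin}(b,1/n)$ for WR and $\mathrm{Bernoulli}(b/n)$ for WOR. The resulting multiset has the correct law.

Condition on the ordered batch, which both copies share. Then

$$F_k=\mathbf w_0+\sigma_0(v_N+\zeta),\qquad\|v_i\|\le\frac{i\eta L}{b\sigma_0},$$

and $F_k'$ has the same form with the same $\mathbf w_0$. Let $J=\lceil10\Lambda\rceil$ and $X=v_N\mathbf 1\{N\le J\}$. We have $\mathbb P(N>J)\le1/(J+1)!\le2^{-J}$ and $\|X\|\le s:=J\eta L/(b\sigma_0)$. By Assumption 3, $s^2\le1/8$.

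For $\theta\in[0,1]$, the laws of $\theta X+\zeta$ solve the continuity equation with velocity

$$u_\theta(x)=\mathbb E[X\mid\theta X+\zeta=x]=\frac{\mathbb E\big[Xe^{\theta\langle X,x\rangle-\theta^2\|X\|^2/2}\big]}{\mathbb E\big[e^{\theta\langle X,x\rangle-\theta^2\|X\|^2/2}\big]}.$$

This field is bounded by $s$ and globally Lipschitz. For such a field, the solution is the pushforward of the initial law by the flow (Ambrosio, Gigli, and Savaré 2008, Proposition 8.1.8). Hence the time-one flow $\Theta$ maps a standard Gaussian $G$ to a vector distributed as $X+\zeta$.

Except with probability $2Je^{-1/(32s^2)}$, we have $|\langle v_i,G\rangle|\le1/4$ for all $i\le J$. In that case $|\langle v_i,x\rangle|\le3/8$ along the flow. The speed is then at most $e^{13/16}\mathbb E\|X\|$, so

$$\sigma_0\|\Theta(G)-G\|\le e\eta L/n.$$

Draw $(N,\zeta)$ from its conditional law given $X+\zeta=\Theta(G)$. Construct the second copy in the same way from the same $G$. The triangle inequality gives the distance $\rho$, except with probability $2(2^{-J}+2Je^{-1/(32s^2)})$. This is at most $P^{-3}$ when $C_0$ is large. ∎

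Next consider the linear system

$$D^0=0,\qquad D_j^t=H_j^t\sum_lW_{jl}D_l^{t-1}+\mathbf 1\{j=k\}g^t-a_j^t,\qquad\|g^t\|\le\rho.\tag{4}$$

A *rule for worker $k$ with envelope* $\alpha^k\in[0,\infty)^{m\times T}$ chooses $a^t$ measurably from $(H^s,g^s)_{s\le t}$, with $\|a_j^t\|\le\alpha^k_{j,t}$. It must guarantee the following.

- In the convex case, $D^T=0$ whenever all $\|H_j^t\|\le1$.
- In the nonconvex case, $\sum_jD_j^T=0$ whenever all $\|H_j^t-I\|\le\gamma$.

**Lemma 2.** *In the setting of Theorem 1 or 2, suppose each worker in a set $U$ has a rule with $\|\alpha^k\|_F\le\sigma_0$. Then*

$$\frac{|\operatorname{gen}(\phi)|}M\le\frac{\sqrt2}{m\sigma_0}\Big\|\sum_{k\in U}\alpha^k\Big\|_F+2\Big(1-\frac{|U|}m\Big)+2P^{-2}.$$

*Proof.* Subtracting $\phi(V;z_0)$ for a fixed $z_0$ does not change $\operatorname{gen}(\phi)$, so assume $|\phi|\le M$. By exchangeability, it suffices to bound

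$$\Big|\frac1m\sum_k\big(\mathbb Ef(V(S^k))-\mathbb Ef(V(S))\big)\Big|,\qquad f=\phi(\cdot;z),\tag{5}$$

for fixed $S$ and $z$. Each $k\notin U$ contributes at most $2M/m$.

Run the algorithm on $S$ with randomness $(\omega_j^t,\xi_j^t)$. On the same probability space, define for each $k\in U$ a run on $S^k$ as follows. Workers $j\ne k$ use $\omega_j^t$. Worker $k$ uses a copy $\omega'$ drawn, with auxiliary randomness, from the coupling of Lemma 1 at $\mathbf w_k^t$, conditionally on $\omega_k^t$. The remaining noise of worker $j$ is $\sigma_0\xi_j^t-a_j^{k,t}$.

The differences between the half-step iterates satisfy the recursion in (4), with $g^t=F_k'(\mathbf w_k^t,\omega')-F_k(\mathbf w_k^t,\omega_k^t)$. To define $H_j^t$, apply the second run's gradient step to both runs' current points. Let $x$ and $x'$ be the input and output differences.

- In the convex case $\|x'\|\le\|x\|$, since the step is nonexpansive. Take $H=x'x^\top/\|x\|^2$.
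- In the nonconvex case $\|x'-x\|\le\gamma\|x\|$. Take $H=I+(x'-x)x^\top/\|x\|^2$.

If $x=0$, take $H=I$. Compute $a^{k,t}$ by the rule, giving it $0$ in place of any $g^t$ of norm above $\rho$. Then $a^{k,t}$ always obeys its envelope and is known before $\xi^t$ is revealed.

Define the mean-one likelihood ratio

$$\mathcal L_k=\exp\sum_{t,j}\Big(\frac{\langle a_j^{k,t},\xi_j^t\rangle}{\sigma_0}-\frac{\|a_j^{k,t}\|^2}{2\sigma_0^2}\Big).$$

Under $\mathcal L_k\,d\mathbb P$, the vectors $\xi_j^t-a_j^{k,t}/\sigma_0$ are conditionally independent standard Gaussians. The conditional laws of the other fresh randomness are unchanged. Thus the second run has exactly the law of the algorithm on $S^k$. Under this measure, all $\|g^t\|\le\rho$ except with probability $TP^{-3}\le P^{-2}$, and then both runs give the same value of $f$. Therefore

$$\big|\mathbb Ef(V(S^k))-\mathbb E[\mathcal L_kf(V(S))]\big|\le2MP^{-2}.$$

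Integrating out the steps in reverse order gives $\mathbb E[\mathcal L_k\mathcal L_l]\le\exp(\langle\alpha^k,\alpha^l\rangle/\sigma_0^2)$. The exponent lies in $[0,1]$, where $e^x-1\le2x$. Hence

$$\mathbb E\Big(\sum_{k\in U}(\mathcal L_k-1)\Big)^2\le\frac2{\sigma_0^2}\Big\|\sum_{k\in U}\alpha^k\Big\|_F^2.$$

Cauchy–Schwarz now bounds (5) as claimed. ∎

### B. Proofs of the Upper Bounds

By linearity of (4), we may follow each input $g^t$ separately and call it a *packet*. If all $\|H_j^t\|\le\theta$, the component at worker $j$ of a packet of age $h$ has norm at most $\rho\theta^h(W^h)_{jk}$. To *cancel* a packet is to include its current value in $a^t$. We also use $P^{-2}\le\varepsilon_c$.

**Proof of the upper bound in Theorem 1.** Cancel packet $t$ at age $h_t=\lfloor(T-t)/2\rfloor$. Then $D^T=0$, and at most two packets are cancelled at any step. The envelope $\alpha^k_{j,s}=\rho\sum_{t:t+h_t=s}(W^{h_t})_{jk}$ satisfies

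$$\frac{\|\alpha^k\|_F^2}{\sigma_0^2}\le\frac{2\rho^2}{\sigma_0^2}\sum_tq_k(h_t)\le32e^2\kappa^2\sum_{h<T}q_k(h),\qquad\sum_k\alpha^k_{j,s}\le2\rho.$$

Apply Lemma 2 to the workers not counted by $\mathcal F_{\rm cvx}(c_0)$. Its first term is at most $8e\varepsilon_c$, and $8e+2\le24$. ∎

**Proof of Theorem 2.** Cancel each packet born at $t\le T-\tau$ at age $\tau$. This needs a shift of norm at most $\rho(1+\gamma)^\tau(W^\tau)_{jk}\le e^2\rho(W^\tau)_{jk}$ at worker $j$.

Treat the later packets together, and remove their mean over workers at every step. Let $E^t$ be what remains, and put $f_t=\sum_j\|E_j^t\|$. Since $\sum_jE_j^{t-1}=0$ and $\|H_j^t-I\|\le\gamma$, the sum over workers before removal has norm at most $\gamma f_{t-1}+\rho$. Consequently $f_t\le(1+2\gamma)f_{t-1}+2\rho$, that is,

$$\gamma f_t+\rho\le(1+2\gamma)(\gamma f_{t-1}+\rho).$$

There are at most $\tau$ late steps, starting from $f=0$. So each removed mean has norm at most $\rho(1+2\gamma)^{\tau-1}/m\le e^2\rho/m$.

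The combined rule gives $\sum_jD_j^T=0$, with envelope $\alpha^k_{j,t}=e^2\rho\big((W^\tau)_{jk}+1/m\big)$. We have

$$\frac{\|\alpha^k\|_F^2}{\sigma_0^2}=8e^6\kappa^2T\Big(q_k(\tau)+\frac3m\Big)\le32e^6\kappa^2Tq_k(\tau),\qquad\sum_k\alpha^k_{j,t}=2e^2\rho.$$

Since $32e^6c_0\le1$, Lemma 2 applies to the workers not counted by $\mathcal F(\tau,c_0)$. Its first term is at most $8e^3\varepsilon_c$, and $8e^3+2\le163$. ∎

### C. Membership Tests and the Convex Lower Bound

Replace $\ell(\mathbf w;z)$ by $\eta\sigma^{-2}\ell(\sigma\mathbf w;z)$, and rescale test losses likewise. In Sections C and D we may thus assume

$$\eta=\sigma=1,\qquad\beta=\gamma,\qquad\kappa=L/n\le1,\qquad1/P\le L\le b,\qquad M\le P.$$

Fix $\delta=P^{-C_1}$, with $C_1$ a large absolute constant. Let $\mathcal D$ be uniform on $[d]$, where $d=\lceil m^2n/\delta\rceil$. Define $f_z^t\in\mathbb R^m$ by letting its $j$-th entry be $L/(4b)$ times the number of copies of $z$ in worker $j$'s batch at step $t$.

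Consider *scores* $Y_1,\dots,Y_m\in\mathbb R^d$ of the form

$$Y_{k,z}=\sum_\nu\pi_\nu\,e_k^\top W^{h_\nu}\big(\mathbf 1\{\nu\text{ active}\}f_z^{t_\nu}+\xi_z^\nu\big).\tag{6}$$

The $\xi_z^\nu$ are independent standard Gaussian vectors, independent of the data and batches. The weights $\pi_\nu$ are positive and deterministic. There are $T_0\ge1$ active indices, with distinct steps $t_\nu$ and weights $\pi_\nu\ge1/2$. Assume $\sum_\nu\pi_\nu^2\le80T_0$, and put

$$s_k=\sum_{\nu\text{ active}}(W^{h_\nu})_{kk},\qquad v_k=\sum_\nu\pi_\nu^2q_k(h_\nu).$$

The *advantage* of a random set $\mathcal S\subset[d]$ is $\frac1{mn}\sum_{k,i}\mathbb P(Z_{ki}\in\mathcal S)-\mathbb P(Z'\in\mathcal S)$.

**Lemma 3.** *Suppose we observe $m$ vectors that, with probability $1-O(\delta)$, equal the scores up to order and up to $\delta$ in each coordinate. From them one can compute:*

1. *a set with advantage at least $|E|/m-O(\delta)$, where $E=\{k:v_k\le80s_k,\ \kappa^2s_k\ge C_2\Lambda\}$ and $C_2$ is a large absolute constant;*
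2. *a set with advantage at least $c\min\{1,\kappa\sqrt{T_0/m}\}-O(\delta\sqrt m)$.*

*Proof.* (1) Select the $mn$ largest coordinates of each vector and take the union. This set has population mass at most $m^2n/d\le\delta$.

Let $k\in E$, and let $N_\nu$ count the draws of example $(k,i)$ at step $t_\nu$. The non-Gaussian part of $Y_{k,Z_{ki}}$ is at least

$$\frac L{8b}\sum_{\nu\text{ active}}(W^{h_\nu})_{kk}N_\nu.$$

Under either sampling scheme, this is a sum of independent variables in $[0,1]$ with mean $\kappa s_k/8\ge C_2\Lambda/8$. By Chernoff's bound, it is at least $\kappa s_k/16$ for all such $(k,i)$, except with probability $\delta$.

Except with probability $\delta$, the Gaussian parts of $Y_k$ are at most $C\sqrt{\Lambda v_k}\le\kappa s_k/64$ in absolute value, for all $k\in E$. Values outside $S$ have only a Gaussian part. Thus each example of worker $k$ beats every value outside $S$ by at least $\kappa s_k/32>2\delta$, and is selected.

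(2) Select $z$ when its observed score, averaged over the $m$ vectors, is positive. The Gaussian part of the true average has variance $\sum_\nu\pi_\nu^2/m\in[T_0/(4m),80T_0/m]$. Observation errors therefore change selection probabilities by $O(\delta\sqrt m)$. A fresh example lies in $S$ with probability at most $\delta$, so it is selected with probability at most $1/2+O(\delta\sqrt m)$.

For a training example, the non-Gaussian part divided by the standard deviation is at least

$$X=h\sum_{\nu\text{ active}}N_\nu,\qquad h=\frac L{8b\sqrt{80mT_0}}\le1.$$

Here $\mathbb EX=\frac\kappa8\sqrt{T_0/(80m)}$ and $\mathbb EX^2\le(\mathbb EX)^2+\mathbb EX$. Let $\Phi$ be the standard normal distribution function. By Cauchy–Schwarz,

$$\mathbb E\Phi(X)-\frac12\ge\frac13\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{3\,\mathbb E[X(1+X)]}\ge\frac{\mathbb EX}{3(2+\mathbb EX)}.\qquad∎$$

For large $C_1$, the error terms are at most half of the main terms whenever the latter are nonzero. Indeed, $1/m\ge1/P$ and $\kappa\sqrt{T_0/m}\ge P^{-3/2}$.

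**Proof of the lower bound in Theorem 1.** Take $\ell(\mathbf w;z)=-\frac L4\mathbf w_z$ on $\mathbb R^d$. The final local models have the form (6), with all $T$ steps active, unit weights and exponents $1,\dots,T$.

A worker counted by $\mathcal F_{\rm cvx}(C\Lambda)$ can exist only if $T\ge2$. Monotonicity of $q_k$ then gives

$$s_k\ge\sum_{h=1}^{\lfloor T/2\rfloor}q_k(h)\ge\frac{v_k}3\ge\frac13\Big(\sum_{h=0}^{T-1}q_k(h)-1\Big).$$

So every such worker lies in $E$. Use $\phi=M\mathbf 1\{z\notin\mathcal S\}$ with the better of the two sets of Lemma 3. ∎

### D. Proof of Theorem 3

We first let the loss depend on the step, and remove this dependence at the end. Let $K$ be an even integer with $2\tau\le K\le T/10$, to be chosen in Step 4. Every exponent in an expression $P^{O(1)}$ below is an absolute constant independent of $K$. Put $A=\lfloor(T-1)/K\rfloor$ and $r=e^{\gamma/40}$.

**Step 1: an ideal linear process.** For each $a\in[A-2]$, introduce a block of $d$ *signal* coordinates and $d'$ *tag* coordinates. Each coordinate, viewed as a vector over workers, evolves from $X^1=0$ by

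$$X^{t+1}=W(\theta_t^aX^t+f^t+\xi^t),\qquad\theta_t^a=\begin{cases}1/r,&t\le aK,\\ r,&aK<t\le(a+1)K,\\1,&t>(a+1)K.\end{cases}$$

Call $t$ *active* for block $a$ if $aK-2\tau<t\le aK$. At these steps, signal coordinate $z$ has $f^t=f_z^t$. In all other cases $f^t=0$. After amplification, the normalized coordinate is

$$U^a=r^{-K}X^{(a+1)K+1}=\sum_{t\le(a+1)K}r^{-|t-aK|}W^{(a+1)K+1-t}(f^t+\xi^t).$$

For $i\ge a+1$, the vector $r^{-K}X^{iK+1}$ equals $W^{(i-a-1)K}U^a$ plus $r^{-K}$ times a centered Gaussian vector whose entries have variance at most $T$.

Write $U_z^a$ for signal coordinate $z$, and define

$$Y_{k,z}=\sum_{a=1}^{A-3}e_k^\top W^{2K}U_z^a.$$

These scores have the form (6), with $T_0=2\tau(A-3)\ge\tau T/K$. The active weights are at least $r^{-2\tau}\ge1/2$. Also $\sum_\nu\pi_\nu^2\le2(A-3)/(1-r^{-2})\le40T_0$.

All exponents $h_\nu$ are at least $2K$. The active ones are at most $4K$, and half of them are even. Hence

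$$s_k\ge\tfrac12T_0\,q_k(2K),\qquad v_k\le40T_0\,q_k(2K)\le80s_k.\tag{7}$$

**Step 2: recovering the scores from anonymous lists.** Suppose that, for each $2\le i\le A$, we receive an unordered list with one entry per worker. In each coordinate of each block $a\le i-1$, the entry of worker $j$ is within $\epsilon_0$ of $e_j^\top W^{(i-a-1)K}U^a$. We show that the scores can be recovered as Lemma 3 requires, with $d'$ and $1/\epsilon_0$ of size $P^{O(1)}$.

Except with probability $\delta$, all signal entries of all $U^a$ are bounded by some $B=P^{O(1)}$. Set $\epsilon=(\delta/(4T^2mB))^2$.

The tag coordinates of $U^a$ are independent centered Gaussian vectors. Their covariance $\Sigma_a$ is a nonnegative combination of even powers of $W$, and $W^{2K+2}\preceq\Sigma_a\preceq80\tau I$. Since $K$ is even, the cross-covariance of $U^a$ and $W^KU^a$ satisfies

$$G_a:=\Sigma_aW^K\succeq W^{4K}.$$

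For worker $j$ in list $a+1$ and worker $l$ in list $a+2$, let $\widehat G_a(j,l)$ be the inner product of their block-$a$ tags, divided by $d'$. Take $d'=\lceil CTm^2\tau^2/(\epsilon^2\delta)\rceil$, and then take $\epsilon_0=P^{-O(1)}$ small enough. Chebyshev's inequality and a Gaussian bound on the tag entries give $|\widehat G_a(j,l)-G_a(j,l)|\le\epsilon$ for all $a,j,l$, except with probability $2\delta$.

Link the two lists by a perfect matching of maximum total $\widehat G_a$. Computing it requires no worker labels. The induced permutation $\varpi$ of the workers does at least as well as the identity, so

$$\sum_j(e_j-e_{\varpi(j)})^\top G_a(e_j-e_{\varpi(j)})=2\operatorname{tr}G_a-2\sum_jG_a(j,\varpi(j))\le4m\epsilon.$$

Thus $\|W^{2K}(e_j-e_{\varpi(j)})\|\le2\sqrt{m\epsilon}$ for every $j$.

The matchings form $m$ chains. Each worker $j$ on the chain that starts at worker $k$ satisfies $\|W^{2K}(e_j-e_k)\|\le2T\sqrt{m\epsilon}$. Along this chain, add up the block-$a$ signals in list $a+3$ over $a\le A-3$. In each coordinate, the result differs from $Y_k$ by at most

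$$T\big(2T\sqrt{m\epsilon}\cdot\sqrt mB+\epsilon_0\big)\le\delta.$$

**Step 3: realizing the process and recording the lists.** Fix a smooth $\psi$ with $\psi(x)=x$ on $[-1,1]$, $|\psi|\le2$, $|\psi'|\le1$ and $|\psi''|\le2$. Put $\psi_R(x)=R\psi(x/R)$. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$.

Let $u\in\mathbb R^{d_0}$ collect all signal and tag coordinates, so $d_0=P^{O(1)}$. Since $r^K\le e^P$, the ideal process stays in $[-R_1,R_1]^{d_0}$ except with probability $\delta$, for some $R_1=e^PP^{O(1)}$.

Take a grid of cubes of side $\Delta\ge1$, with an independent uniform offset. Keep the cubes $Q$ that meet this box. The logarithm of their number is at most $P^{O(1)}$, uniformly in $\Delta\ge1$.

For each cube, let $\chi_Q$ be a product of smooth one-dimensional cutoffs with values in $[0,1]$. Choose it to be supported inside $Q$ and equal to $1$ at points of $Q$ at distance at least $\Delta_0$ from the boundary. We can arrange $\|\nabla\chi_Q\|\le Cd_0/\Delta_0$ and $\|\nabla^2\chi_Q\|\le Cd_0^2/\Delta_0^2$.

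Add a *memory* coordinate $y_{i,Q}$ for each $2\le i\le A$ and each $Q$. For $t\le T$, let $\ell_t$ be the sum of the following terms.

- **Gain:** $\frac12(1-\theta_t^a)\psi_{R_1}(x)^2$ for each coordinate $x$ of each block $a$.
- **Data:** $-\frac L4\psi_{M/L}(x_z^a)$ if $t$ is active for block $a$, where $x_z^a$ is its signal coordinate $z$.
- **Recording:** $-\Gamma\sum_Q\psi_{36\Gamma/\gamma}(y_{i,Q})\chi_Q(u)$ if $t=iK+1$ with $2\le i\le A$.

The gain terms together have Hessian norm at most $5\max|1-\theta_t^a|\le\gamma/6$. The data term has Hessian norm at most $L^2/(2M)\le\gamma/6$, by (3). Its gradient differences are at most $L/2$, and its range is at most $M$. The supports of the $\chi_Q$ are disjoint. Hence the recording term has Hessian norm at most $\gamma/6$ once $\Delta_0=Cd_0\Gamma/\gamma$ with $C$ large.

Set $\Delta=2mTd_0\Delta_0/\delta$. We check that these losses reproduce the ideal process. Each of the following events fails with probability at most $\delta$.

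1. At active steps, the ideal signal coordinates of the active block are bounded by $\tau L/2+C\sqrt{\tau\Lambda}$. Indeed, that block has so far been contracting, so its Gaussian part has variance at most $40\tau$. By (3), this bound is at most $M/L$.
2. At recording steps, every worker's ideal $u$ is farther than $\Delta_0$ from all cube boundaries. This follows from the random offset and a union bound.
3. The accumulated Gaussian noise in every memory coordinate, at every worker and time, is bounded by some $B'=P^{O(1)}$ independent of $\Gamma$.

Take $\Gamma\ge4mB'$. On these events, and while the ideal process stays in the box, induction on $t$ shows that every relevant $\psi$ is evaluated in its linear region. The recording term has zero gradient in $u$, so $u$ follows the ideal process. At step $iK+1$, each worker adds $\Gamma$ to the memory coordinate of its own cube.

Gossip preserves averages. The final averaged memory therefore satisfies

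$$|m\bar y_{i,Q}/\Gamma-N_{i,Q}|\le1/4,\tag{8}$$

where $N_{i,Q}$ is the number of workers in $Q$ at the start of step $iK+1$.

**Step 4: the final loss.** Any table $N$ of nonnegative integers with $\sum_QN_{i,Q}=m$ defines lists: list $i$ contains $N_{i,Q}$ copies of $r^{-K}$ times the center of $Q$. Step 2 and either test of Lemma 3 turn these lists into a set $\mathcal S(N)$.

Let $\Psi$ act coordinatewise, have bounded first and second derivatives, and round any number within $1/4$ of an integer to that integer. Summing over the finitely many tables, define

$$\ell_{T+1}(\mathbf w;z)=-M\sum_N\mathbf 1\{z\in\mathcal S(N)\}\,\chi\big(2\|\Psi(my/\Gamma)-N\|^2\big).$$

Distinct tables are at distance at least $1$, so the summands have disjoint supports. The chain rule bounds the gradient by $CMm/\Gamma$ and the Hessian by $CMm^2/\Gamma^2$. These bounds do not depend on the dimension, because $\Psi$ acts coordinatewise. Choose $\Gamma=P^{O(1)}$ large enough that they are at most $L/4$ and $\gamma/2$. Under (8), the value at the averaged model is $-M\mathbf 1\{z\in\mathcal S(N)\}$.

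Now $\Delta=P^{O(1)}$. Except with probability $\delta$, rounding and the noise after amplification perturb the lists by at most $r^{-K}P^{O(1)}$. Let $K$ be the smallest even integer above $C_3\tau\Lambda$. Then $r^K\ge P^{C_3/40}$, so the perturbation is at most $\epsilon_0$ for a large absolute $C_3$. Condition (3) ensures $K\le T/10$.

**Step 5: a single loss.** The losses $\ell_1,\dots,\ell_{T+1}$ are bounded and have bounded gradients. Their Hessian norms are at most $\gamma/2$, their gradient differences at most $L/2$, and their ranges at most $M$. Add a clock coordinate $s$, and put

$$\ell(\mathbf w,s;z)=-R\,\psi_{R'}(s)+\sum_{t=1}^{T+1}\chi(s/R-t+1)\,\ell_t(\mathbf w;z),\qquad R'=R(T+1+8/\gamma).$$

The first term has second derivative at most $\gamma/4$ in absolute value. At most one summand of the second term is nonzero, and its derivatives involving $s$ tend to zero uniformly as $R\to\infty$. For large $R$, the loss thus satisfies Assumptions 1 and 2 and has range $M$. It is bounded, so adding a constant makes it nonnegative.

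While each worker's clock at step $t$ is within $R/4$ of $R(t-1)$, the clock has drift exactly $R$ and the other coordinates see exactly $\ell_t$. The accumulated clock noise has variance at most $T$. For large $R$, this condition holds for all $t\le T+1$ except with probability $\delta$. The averaged model is then evaluated by $\ell_{T+1}$, plus a term independent of $z$.

**Step 6: conclusion.** The failure events have total probability $O(\delta)$, and the gap is always at least $-M$. Averaged over the grid offset, $\operatorname{gen}(\ell)/M$ is therefore at least the advantage in Lemma 3 minus $O(\delta)$. Fix an offset that does at least as well as this average.

We have $T_0\ge cT/\Lambda$. By (7) and monotonicity of $q_k$, every worker counted by $\mathcal F(\lceil C\Lambda\tau\rceil,C\Lambda^2)$ lies in $E$ when $C$ is large. The first test then gives the exposure term of the theorem. The second gives $cM\min\{1,\varepsilon_c/\sqrt\Lambda\}$. Use the better of the two. ∎

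### E. Proof of Corollary 1

Markov's inequality gives $\mathcal F(\tau,c_0)\le\varepsilon_c^2\operatorname{tr}W^{2\tau}/c_0$, which proves part 1.

In part 2, $q_k(\tau)\le1/m+\lambda^{2\tau}\le2/m$. Hence $\mathcal F(\tau,c_0)\le\mathbf 1\{2\varepsilon_c^2>c_0\}\le\varepsilon_c\sqrt{2/c_0}$.

In part 3, symmetry gives $q_k(h)=\frac1m\operatorname{tr}W^{2h}$. The eigenvalues are

$$\frac{1+2\sum_{i=1}^p\cos(2\pi j_i/m^{1/p})}{2p+1},\qquad0\le j_i<m^{1/p}.$$

They yield the standard estimate $q_k(h)\asymp1/\min\{m,h^{p/2}\}$ for $h\ge1$. Thus $\mathcal F(\tau,c_0)=0$ in the first regime, and the exposed fraction of Theorem 3 equals $1$ in the second. Theorems 2 and 3 complete the proof. ∎
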